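\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{On the Indexability of Sparse Restless Bandits: Sharp Thresholds for Random Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Whittle index is the standard tool for planning and learning in restless bandits, but it exists only for indexable arms. Simulations indicate that dense random arms are nearly always indexable and that sparse ones often are not. This paper locates the transition for \textbf{arms with $n\to\infty$ states in which each action leads to one of $d$ random successors}. Under the average-reward criterion, indexability has a sharp threshold at $d=\log_4 n$. For a discount factor $\gamma\in(1/2,1)$, it has a sharp threshold at an explicit multiple of $(\log n)^{1/k}$, where $k$ is the least integer with $\gamma+\cdots+\gamma^k\ge1$. The exponent therefore jumps at the inverse golden ratio and at infinitely many smaller discount factors. Furthermore, we prove Whittle's conjecture all the way down to the average-reward threshold. If $d\ge(1+\epsilon)\log_4n$, then with high probability the index policy for $N$ copies of the arm has optimality gap $O((\log n)^{3/2}/\sqrt N)$ per arm, simultaneously for every $N$ and every budget.
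\end{abstract}

\noindent{\it Keywords:} Restless bandits, Whittle index, indexability, sparse random matrices, sharp threshold

\section{Introduction\label{sec_intro}}
A restless bandit \citep{whittle1988} consists of $N$ Markov decision processes (MDPs), called arms, of which a fixed fraction must be activated in each period. It is a basic model of sequential resource allocation, and solving it exactly is PSPACE-hard \citep{papadimitriou1999}.

Whittle's approach assigns an index to each state of a single arm and activates the arms with the highest indices. Many reinforcement learning methods for restless bandits are built to learn this index \citep{nakhleh2021,avrachenkov2022}. The index is defined only if the arm is \emph{indexable}, meaning that a higher charge for activation never turns a passive state into an active one. Whittle conjectured that the index policy becomes optimal as $N\to\infty$. \citet{weber1990} gave a counterexample, and proved the conjecture when the mean-field dynamics have a global attractor.

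How often these two hypotheses hold has been examined by simulation. Small dense random arms satisfy them almost without exception \citep{nino2007,gast2020}. In large models, however, a state usually has few successors. \citet{gast2022} asked what happens when the number of states grows and the transition matrices are not dense, and found sparse ensembles in which very few arms are indexable. This leaves a basic question open: \textbf{How many successors does a state need for a typical large arm to be indexable, and for Whittle's conjecture to hold?}

We answer it for arms with $n$ states and i.i.d.\ rewards in which each state-action pair moves uniformly to one of $d$ randomly chosen successors. For a discount factor $\gamma\in(1/2,1]$, where $\gamma=1$ stands for average reward, set
\begin{align}
k=\min\{t\ge1:\gamma+\cdots+\gamma^t\ge1\},\qquad
x=\gamma^{-k}\Big(1-\sum_{t=1}^{k-1}\gamma^t\Big)\in(0,1],\qquad
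d_c=\Big(\frac{\log n}{J(x)}\Big)^{1/k},
\label{threshold}
\end{align}
where $J(y)=(1+y)\log(1+y)+(1-y)\log(1-y)$. Theorem \ref{th_threshold} shows that the probability of indexability passes from $0$ to $1$ between $(1-\epsilon)d_c$ and $(1+\epsilon)d_c$. For average reward, $d_c=\log_4n$. The order of $d_c$ is $(\log n)^{1/2}$ for $0.618\ldots\le\gamma<1$, it is $(\log n)^{1/3}$ for $0.543\ldots\le\gamma<0.618\ldots$, and so on. For $\gamma<1$ the theorem covers every degree outside the critical window. For $\gamma=1$ it covers those that are at least $(\log n)^{2/3}$.

The mechanism is as follows. Indexability fails at a state when activating it now removes more than one unit of discounted activation later. Step $t$ of the future can remove at most $\gamma^t$, so the first $k$ generations of successors have to cooperate. Generation $k$ contains $2d^k$ states, and their optimal actions are unbalanced enough with probability about $e^{-J(x)d^k}$. The difficulty is that these actions depend on the whole arm, and that for $\gamma=1$ no discounting damps the distant generations.

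Above the threshold we establish a condition that is stronger than indexability and also controls the $N$-armed system. It yields Whittle's conjecture for $d\ge(1+\epsilon)\log_4n$, with an error bound that is polylogarithmic in the number of states (Theorem \ref{th_whittle}).

Section \ref{sec_related} discusses earlier work, and Section \ref{sec_back} sets up the model. The threshold is proved in Section \ref{sec_threshold} and the optimality bound in Section \ref{sec_opt}. Section \ref{sec_conc} states what remains open. The lemmas are proved in Appendix \ref{app}.

\section{Related Work\label{sec_related}}
Sufficient conditions for indexability are typically structural. \citet{nino2001} developed partial conservation laws, which rest on the positivity of the marginal work that we also use. \citet{akbarzadeh2022} gave conditions on the transition matrices, and showed that a discount factor below $1/2$ always suffices. On the optimality side, \citet{verloop2016} extended the result of \citet{weber1990} to a class of priority policies, and \citet{gast2020} obtained an exponential rate in $N$ at non-singular fixed points. Both assume a global attractor. \citet{hong2024} removed that assumption by designing different policies.

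Random arms have served as a test of these hypotheses. The experiments of \citet{nino2007} put the frequency of non-indexable dense arms near $10^{-n}$ for $3\le n\le7$, and \citet{gast2020} saw no violation of their conditions among $10^7$ arms with seven states. In contrast, only about $1.8\%$ of the arms were indexable in one banded ensemble of \citet{gast2022}, and \citet{hong2024} found failures of the attractor property among arms with sparse Dirichlet rows. Our ensemble is the equal-weight version of the usual random MDP with a prescribed branching factor, which goes back to \citet{archibald1995}. We are not aware of an earlier threshold theorem for indexability in any ensemble.

Several of our tools are borrowed. Writing a random kernel $P$ as the uniform kernel plus a small remainder, so that $I-P$ is well conditioned away from the constants, is a known technique for dense Dirichlet kernels \citep{chafai2010,zhang2024}. For sparse kernels we bound the remainder with an inequality of \citet{bandeira2016}. To decouple an optimal policy from one row of the kernel, we adapt the leave-one-state-out net of \citet{agarwal2020}, combined with an action gap as in \citet{li2020}. The gap estimate is of the kind used by \citet{beier2006}. The summation in Section \ref{sec_opt} is a small-gain argument in the sense of \citet{zames1966}.

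\section{Background and Notation\label{sec_back}}
\subsection{Arms and Advantages}
An arm has states $[n]$, actions $0$ (passive) and $1$ (active), stochastic matrices $P^0,P^1$ and rewards $r^0,r^1\in[0,1]^n$. A policy is a vector $\pi\in[0,1]^n$ of activation probabilities, with kernel $P_\pi$ and reward vector $r_\pi$. Let $u=\one^\top/n$ be the uniform distribution, and put
\begin{align*}
B^a=P^a-\one u,\qquad B_\pi=P_\pi-\one u,\qquad D=P^1-P^0 .
\end{align*}
Since $B_\pi\one=0$, we have $B_\pi^t=B_\pi P_\pi^{t-1}$ for $t\ge1$. Since $D\one=0$, we have $DB_\pi^t=DP_\pi^t$.

When activation is charged $\lambda\in\mathbb R$, we write the Bellman equation as
\begin{align}
V_i=\max_{a\in\{0,1\}}\big\{r^a_i-a\lambda+\gamma B^a_iV\big\},\qquad i\in[n].
\label{bellman}
\end{align}
For $\gamma<1$, the solution $V=V(\lambda)$ is the optimal discounted value up to an additive constant. For $\gamma=1$, this is the average-reward optimality equation, with the bias normalized so that $uV$ is the gain. Lemma \ref{lem_basic} gives existence and uniqueness in all cases that we consider. The advantage of activation is
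\begin{align*}
A_i(\lambda)=r^1_i-r^0_i-\lambda+\gamma D_iV(\lambda).
\end{align*}
A policy $\pi$ is \emph{optimal at $\lambda$} if $\pi_i=1$ whenever $A_i(\lambda)>0$, and $\pi_i=0$ whenever $A_i(\lambda)<0$.

\subsection{Sparse Random Arms}
Each pair $(i,a)$ draws $d=d(n)$ successors uniformly from $[n]$ with replacement, and $P^a_{ij}$ is the fraction of these that equal $j$. The $2n$ rewards have a common density on $[0,1]$ with values in $[1/b,b]$, for a fixed $b\ge1$. Uniform rewards are an example. All draws are independent.

The \emph{depth-$R$ neighborhood} of a state is found by breadth-first search along the successors of both actions for $R$ steps. A \emph{collision} is an edge of this search that leads to a state already discovered. A neighborhood without collisions is a $2d$-ary tree. If the search has at most $m$ edges, then the probability of at least $q$ collisions is $O((m^2/n)^q)$ for $q=1,2$.

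\subsection{Notation}
A single subscript on a matrix denotes a row. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm, and use the same symbols for the induced operator norms. The indicator of an event is $\mathbb I\{\cdot\}$, the indicator vector of a set $F$ is $\one_F$, and $y^\pm=\max(\pm y,0)$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The parameters $\gamma,b,\epsilon$ are fixed, constants $c,C>0$ may depend on them, and $n$ is always taken large.

\section{Indexability Threshold for Sparse Dynamics\label{sec_threshold}}
We begin with the property under study.
\begin{definition}[Indexability \citep{whittle1988}]
An arm is indexable if the passive set $\{i:A_i(\lambda)\le0\}$ increases from $\emptyset$ to $[n]$ as $\lambda$ increases. The Whittle index of state $i$ is then $\nu_i=\inf\{\lambda:A_i(\lambda)\le0\}$.
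\end{definition}

\begin{theorem}\label{th_threshold}
Fix $\gamma\in(1/2,1]$ and $\epsilon\in(0,1)$, and let $d_c$ be given by \eqref{threshold}. If $\gamma=1$, assume that $d\ge(\log n)^{2/3}$.
\begin{enumerate}
\item If $d\ge(1+\epsilon)d_c$, then w.h.p.\ every $A_i$ is strictly decreasing, and the arm is indexable.
\item If $d\le(1-\epsilon)d_c$, then w.h.p.\ there are a state $i$ and charges $\lambda<\lambda'$ with $A_i(\lambda)<0<A_i(\lambda')$, so the arm is not indexable.
\end{enumerate}
\end{theorem}

Both conclusions are strict, so they do not depend on how ties are treated in the definition.

For a policy $\pi$, define the matrix $G_\pi$ and the marginal work $w^\pi$ by
\begin{align*}
G_\pi=\gamma D(I-\gamma B_\pi)^{-1}=\sum_{t\ge1}\gamma^tDP_\pi^{t-1},\qquad w^\pi=\one+G_\pi\pi .
\end{align*}
Above the threshold we will prove the \emph{small-gain condition}
\begin{align}
\kappa:=\sup_{\lambda}\ \sup_{\pi\text{ optimal at }\lambda}\ \max_{i}\ \sum_{t\ge1}\gamma^t\big|D_iP_\pi^{t-1}\pi\big|<1 .
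\label{smallgain}
\end{align}
Three lemmas are used throughout.

\begin{lemma}\label{lem_spectral}
W.h.p.\ every state has in-degree at most $4d+2\log n$, counting both actions. If $d\ge(\log n)^{2/3}$ and $\rho=d^{-1/5}$, then w.h.p.
\begin{align}
\|B^0f\|^2+\|B^1f\|^2\le\rho^2\|f\|^2\qquad\text{for all }f\in\mathbb R^n .
\label{gap}
\end{align}
\end{lemma}

Whenever we invoke \eqref{gap}, $d$ is in this range, so $\rho\to0$. Note that \eqref{gap} gives $\|B_\pi\|\le\rho$ for all policies at once, and $\|D\|\le\sqrt2\rho$.

\begin{lemma}\label{lem_basic}
Consider any arm, and suppose that $\gamma<1$ or that \eqref{gap} holds. Let $M=2/(1-\gamma)$ if $\gamma<1$, and $M=\log n$ if $\gamma=1$.
\begin{itemize}
\item[(i)] For every policy, $\sum_{t\ge0}\gamma^t\|B_\pi^t\|_\infty\le M$.
\item[(ii)] For any real numbers in place of the net rewards $r_i^a-a\lambda$, equation \eqref{bellman} has a unique solution, which is an $M$-Lipschitz function of them in $\|\cdot\|_\infty$. In particular, each $A_i$ is $3M$-Lipschitz.
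\item[(iii)] The map $A$ is piecewise affine. On each piece its slope is $-w^\pi$, for a policy $\pi$ that is optimal there. All $A_i$ are negative for $\lambda>3M$ and positive for $\lambda<-3M$.
\item[(iv)] If \eqref{gap} holds, then $\|DV(\lambda)\|\le2\rho\sqrt n$ for all $\lambda$.
\item[(v)] If $\gamma<1$ and $W^R(\lambda)$ is the result of $R$ steps of discounted value iteration from $0$, then $\|D(V(\lambda)-W^R(\lambda))\|_\infty\le\gamma^R/(1-\gamma)$.
\end{itemize}
\end{lemma}

By (iii), condition \eqref{smallgain} puts every slope of every $A_i$ in $[-1-\kappa,-1+\kappa]$, so it implies the conclusion of Statement 1. Constant policies contribute $0$ to \eqref{smallgain}, so only $|\lambda|\le3M$ has to be checked.

\begin{lemma}\label{lem_chernoff}
Let $X\sim{\rm Bin}(m,p')$ and $X'\sim{\rm Bin}(m,p)$ be independent, with $p'\ge p$. For $y\in(0,1)$,
\begin{align*}
\Prob(X-X'\ge ym)\le\exp\Big(-mJ(y)+m(p'-p)\frac{1+y}{1-y}\Big).
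\end{align*}
\end{lemma}

\subsection{Above the Threshold: Logarithmic Degree}
\begin{proposition}\label{prop_log}
Let $\gamma\in(1/2,1]$ and $d\ge(1+\epsilon)\log_4n$. There is $\delta=\delta(\epsilon)>0$ such that $\kappa\le1-\delta$ w.h.p.
\end{proposition}

The optimal policies depend on the successors of every state. The next lemma removes the dependence on one state at a polynomial cost.

\begin{lemma}\label{lem_family}
Let $d\ge(\log n)^{2/3}$. For each state $s$ there is a set $\mathcal P_s$ of at most $n^C$ policies, determined by the rewards and by the successors of the states other than $s$, such that w.h.p.\ the following holds. If $\pi$ is optimal at some $|\lambda|\le3M$, then rounding its entries to the nearest multiples of $1/n$ gives a policy that lies in every $\mathcal P_s$.
\end{lemma}

\noindent\textbf{Proof of Proposition \ref{prop_log}:}
\begin{proof}
Since $J(1)=\log4$, we can choose $\delta\in(0,1/3)$ with $(1+\epsilon)J(1-3\delta)>\log4$.

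\emph{Myopic policies.} For $q=0,\ldots,d$, consider the policy that activates the $\lfloor qn/d\rfloor$ states with the largest values of $r^1_j-r^0_j$. The set $\mathcal T$ of these policies is independent of the successors. By Lemma \ref{lem_chernoff}, except with probability $2n(d+1)e^{-dJ(1-3\delta)}=o(1)$,
\begin{align}
|D_s\pi^\circ|\le1-3\delta\qquad\text{for all }s\in[n],\ \pi^\circ\in\mathcal T .
\label{myopic}
\end{align}
If $\pi$ is optimal at $\lambda$ and $\pi_j\ne\mathbb I\{r^1_j-r^0_j>\lambda\}$, then $|r^1_j-r^0_j-\lambda|\le|D_jV(\lambda)|$. Under \eqref{gap}, Lemma \ref{lem_basic}(iv) shows that at most $4\rho n$ states have $|D_jV(\lambda)|>\sqrt\rho$. By the Glivenko--Cantelli theorem, w.h.p.\ at most $(2b\sqrt\rho+o(1))n$ states have $|r^1_j-r^0_j-\lambda|\le\sqrt\rho$, uniformly in $\lambda$. Hence there is a deterministic $\beta=o(1)$ such that w.h.p.\ every optimal policy, and therefore also its rounding, differs from some $\pi^\circ\in\mathcal T$ in at most $\beta n$ entries.

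\emph{Leaving one state out.} Fix $s$, and condition on everything except the $2d$ successors of $s$. Replace both rows of $s$ by $u$, and mark the matrices of the resulting arm with a tilde. This sets row $s$ of $B^0$ and $B^1$ to zero, so the new arm satisfies \eqref{gap} whenever the original one does. Assume that the new arm satisfies \eqref{gap}.

Fix $\pi\in\mathcal P_s$ and $\pi^\circ\in\mathcal T$ that differ in at most $\beta n$ entries. For $t\ge1$, each entry of $\tilde B_\pi^t\pi$ is a difference of two numbers in $[0,1]$, and $\|\tilde B_\pi^t\pi\|\le\rho^t\sqrt n$. Let $\ell_j$ be the largest $t\ge1$ with $|(\tilde B_\pi^t\pi)_j|>\rho^{t/2}$, or $0$ if there is none. At most $\rho^tn$ states satisfy this inequality for a given $t$, and
\begin{align}
\tilde h_j:=\sum_{t\ge1}|(\tilde B_\pi^t\pi)_j|\le\ell_j+2\sqrt\rho .
\label{htilde}
\end{align}
Put $y_j=\ell_j+\mathbb I\{\pi_j\ne\pi_j^\circ\}$. If $\theta\to\infty$ slowly enough, then
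\begin{align*}
\frac1n\sum_je^{\theta y_j}\le1+\beta e^\theta+\sum_{t\ge1}\rho^te^{\theta(t+1)}\le2 .
\end{align*}
Let $p=P^0_s+P^1_s$. Then $d\cdot py$ is a sum of $2d$ independent uniformly chosen entries of $y$, so
\begin{align*}
\Prob(py>\delta)\le4^de^{-\theta\delta d}=n^{-\omega(1)} .
\end{align*}
The set $\mathcal T$ has at most $n+1$ elements. By a union bound, w.h.p.\ $py\le\delta$ for all $s$ and all such pairs $(\pi,\pi^\circ)$.

\emph{Restoring the state.} Work on the intersection of the events above, \eqref{gap}, and the event of Lemma \ref{lem_family}. Let $h_j=\sum_{t\ge1}|(B_\pi^t\pi)_j|$. Since $B_\pi$ and $\tilde B_\pi$ differ only in row $s$,
\begin{align*}
B_\pi^t\pi=\tilde B_\pi^t\pi+\sum_{q=0}^{t-1}(B_\pi^{t-q}\pi)_s\,\tilde B_\pi^q\one_{\{s\}} .
\end{align*}
Thus $h\le\tilde h+h_sz$ entrywise, where $z=\sum_{q\ge0}|\tilde B_\pi^q\one_{\{s\}}|$ satisfies $\|z\|\le2$. We have $\|p\|\le\sqrt2\rho+2/\sqrt n$, so $pz=o(1)$. Also $h_s\le1+ph+uh\le2+ph$. Together with \eqref{htilde} and $p\ell\le\delta$, these bounds give $ph\le p\ell+o(1)$. By \eqref{myopic},
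\begin{align*}
\sum_{t\ge1}|D_sP_\pi^{t-1}\pi|\le|D_s\pi^\circ|+p|\pi-\pi^\circ|+ph\le1-3\delta+py+o(1)\le1-2\delta+o(1).
\end{align*}
This applies to the rounding of every policy that is optimal at some $|\lambda|\le3M$. Rounding changes the $t$-th term by at most $4t/n$, and for any policy that term is at most $2\sqrt n\rho^t$. Using the first bound for $t\le\log n$ and the second for larger $t$, rounding changes the sum by $o(1)$. Hence $\kappa\le1-\delta$.
\end{proof}

\subsection{Above the Threshold: Sublogarithmic Degree}
For $\gamma<1$ the threshold lies below the range of \eqref{gap}. Discounting lets us treat the generations one at a time instead.

\begin{lemma}\label{lem_generation}
Let $\gamma<1$ and $d\le\log n$. Fix $t\ge1$ and $y\in(0,1)$, and suppose that $\liminf J(y)d^t/\log n>1$. Then w.h.p.\ $|D_iP_\pi^{t-1}\pi|\le y+2/d$ for all states $i$ and all policies $\pi$ that are optimal at some $\lambda$.
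\end{lemma}

\noindent\textbf{Proof of Theorem \ref{th_threshold}, Statement 1:}
\begin{proof}
If $\gamma=1$ or $d\ge\log n$, apply Proposition \ref{prop_log}, noting that $\log4>1$. By passing to subsequences, it remains to treat $\gamma<1$ and $d\le\log n$. Here $J(x)d^k\ge(1+\epsilon)\log n$, so $d\to\infty$.

Choose $\delta\in(0,x)$ with $(1+\epsilon)J(x-\delta)>J(x)$. Lemma \ref{lem_generation} applies to $t=k$ with $y=x-\delta$, and to each fixed $t>k$ with any fixed $y\in(0,1)$. For all other $t$, use $|D_iP_\pi^{t-1}\pi|\le1$. For fixed $T>k$ and $y\in(0,1)$, we get w.h.p.
\begin{align*}
\kappa\le\sum_{t=1}^{k-1}\gamma^t+\gamma^k(x-\delta)+\frac{y+\gamma^T}{1-\gamma}+o(1)=1-\gamma^k\delta+\frac{y+\gamma^T}{1-\gamma}+o(1).
\end{align*}
This is less than $1$ when $y$ is small and $T$ is large.
\end{proof}

\subsection{Below the Threshold}
In this subsection the hypotheses of Statement 2 are in force. Thus $J(x)d^k\le(1-\epsilon)\log n$ and $d\le\log n$. If $\gamma=1$, we condition on \eqref{gap}.

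At charge $\lambda=0$, the names of the two actions play no role in the optimization. Almost surely no $A_j(0)$ vanishes, as shown in the appendix. Let $\pi^*$ be the optimal policy at $0$, and put
\begin{align*}
\sigma=2\pi^*-\one\in\{\pm1\}^n,\qquad\Delta_j=|A_j(0)| .
\end{align*}
Let $(P^*,r^*)$ collect the rows and rewards of the optimal actions, and $(P',r')$ those of the other actions. We call $(P^*,P',r^*,r')$ the \emph{unlabeled arm}. Define
\begin{align*}
H=\sum_{t\ge1}\gamma^t(P'-P^*)(P^*)^{t-1},\qquad m=r^*-Hr^* .
\end{align*}
Row $i$ of $G_{\pi^*}$ is $-\sigma_iH_i$, and $H\one=0$. Consequently,
\begin{align}
\Delta=m-r',\qquad w_i^{\pi^*}=1-\tfrac12\sigma_iH_i\sigma .
\label{rademacher}
\end{align}

\begin{lemma}\label{lem_symmetry}
The vector $\sigma$ is uniform on $\{\pm1\}^n$ and independent of the unlabeled arm. Given $(P^*,P',r^*)$, the $r'_j$ are independent, and $r'_j$ has the reward law conditioned to be less than $m_j$.
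\end{lemma}

Next we find many states that are nearly indifferent and are barely influenced by the other nearly indifferent states. Set
\begin{align*}
\lambda_0=n^{-\epsilon/4},\qquad\delta=(\log n)^{-3},\qquad R=\lceil(\log\log n)^2\rceil .
\end{align*}

\begin{lemma}\label{lem_fragile}
W.h.p.\ there is a set $\mathcal I$ of at least $n^{1-\epsilon/4-o(1)}$ states, determined by the unlabeled arm, whose depth-$R$ neighborhoods are pairwise disjoint trees and such that every $i\in\mathcal I$ satisfies
\begin{align}
\Delta_i\le\frac{\delta\lambda_0}2,\qquad\sum_{j\ne i}|H_{ij}|\,\mathbb I\{\Delta_j\le3M\lambda_0\}\le\frac2{(\log n)^6}.
\label{fragile}
\end{align}
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{th_threshold}, Statement 2:}
\begin{proof}
Condition on an unlabeled arm for which Lemma \ref{lem_fragile} holds. Only the signs $\sigma$ remain random.

\emph{A state with negative marginal work.} The terms with $t>R$ in the series for $H_i$ have total Euclidean norm at most $2\gamma^R/(1-\gamma)$ if $\gamma<1$, and at most $\rho^R$ if $\gamma=1$. Both bounds are smaller than every power of $1/\log n$. By Hoeffding's inequality and a union bound, w.h.p.\ these terms change $w_i^{\pi^*}$ in \eqref{rademacher} by at most $\delta$, for all $i$.

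For $i\in\mathcal I$ and $t\le R$, the $t$-th term of $H_i$ has $2d^t$ nonzero entries, each equal to $\pm(\gamma/d)^t$. The supports are disjoint and do not contain $i$. Therefore w.h.p., for all $i\in\mathcal I$,
\begin{align*}
w_i^{\pi^*}\le1+\delta-\sum_{t=1}^R\gamma^tS_{i,t},
\end{align*}
where $S_{i,t}$ is an average of $2d^t$ uniform signs, and all these signs are independent over $i\in\mathcal I$ and $t\le R$. Let $\mathcal E_i$ be the event that
\begin{align*}
S_{i,1}=\cdots=S_{i,k-1}=1,\qquad S_{i,k}\ge x,\qquad S_{i,k+1}>0,\qquad\sum_{t=k+2}^R\gamma^tS_{i,t}\ge0 .
\end{align*}
A positive value of $S_{i,k+1}$ is at least $d^{-k-1}$, and $d^{k+1}\le C(\log n)^2$. So on $\mathcal E_i$ we have $\sum_t\gamma^tS_{i,t}\ge1+(\gamma/d)^{k+1}\ge1+2\delta$.

Let $x'$ be the least possible value of $S_{i,k}$ that is at least $x$, so that $x'\le\min(1,x+d^{-k})$. The standard entropy bound on binomial coefficients gives
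\begin{align*}
\Prob(\mathcal E_i)\ge4^{-\sum_{t=1}^{k-1}d^t}\cdot\frac{e^{-d^kJ(x')}}{2d^k+1}\cdot\frac14\cdot\frac12\ge c\,e^{-(1+\epsilon/2)J(x)d^k}\ge c\,n^{-1+\epsilon/2}.
\end{align*}
The second inequality holds for large $d$ by continuity of $J$, and $c$ absorbs the finitely many other values of $d$. The events $\mathcal E_i$ are independent, and $|\mathcal I|n^{-1+\epsilon/2}\to\infty$. Hence w.h.p.\ some $i\in\mathcal I$ has $w_i^{\pi^*}\le-\delta$.

\emph{This state switches in the wrong direction.} Let $\zeta_j(\lambda)=(\sigma_jA_j(\lambda))^-$ be the loss at charge $\lambda$ from keeping the action $\pi^*_j$. Equation \eqref{bellman} reads $V(\lambda)=r^*-\lambda\pi^*+\zeta(\lambda)+\gamma B_{\pi^*}V(\lambda)$, which gives
\begin{align}
A(\lambda)=A(0)-\lambda w^{\pi^*}+G_{\pi^*}\zeta(\lambda).
\label{exact}
\end{align}
Take $\lambda=-\sigma_i\lambda_0$. By Lemma \ref{lem_basic}(ii), $\zeta_j(\lambda)\le3M\lambda_0\,\mathbb I\{\Delta_j\le3M\lambda_0\}$. Suppose that $\sigma_iA_i(\lambda)\ge0$. Then $\zeta_i(\lambda)=0$, and \eqref{exact}, \eqref{fragile} and $M\le\log n$ yield
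\begin{align*}
\sigma_iA_i(\lambda)\le\frac{\delta\lambda_0}2-\delta\lambda_0+\frac{6\lambda_0}{(\log n)^5}<0,
\end{align*}
a contradiction. So $\sigma_iA_i(-\sigma_i\lambda_0)<0$. If $\sigma_i=1$, this says that $A_i(-\lambda_0)<0<A_i(0)$. If $\sigma_i=-1$, it says that $A_i(0)<0<A_i(\lambda_0)$.
\end{proof}

\begin{remark}
For $\gamma\le1/2$ we have $w^\pi_i\ge1-\gamma/(1-\gamma)\ge0$, so every arm is indexable (cf.\ \citealp{akbarzadeh2022}). Theorem \ref{th_threshold} shows that this worst-case bound is also the typical one at bounded degree: for every fixed $d$ and every $\gamma\in(1/2,1)$, a large random arm is w.h.p.\ not indexable.
\end{remark}

\section{Optimality Analysis of the Index Policy\label{sec_opt}}
We now let $\gamma=1$ and run $N$ copies of one arm. Exactly $\alpha N$ copies are activated in each period, and the copies move independently given their actions. The Whittle index policy activates copies in decreasing order of the index of their state, with ties broken by a fixed order on the states. Its \emph{optimality gap} is the supremum, over all policies and initial states, of the upper long-run average reward per arm, minus the infimum over initial states of its own lower long-run average reward per arm.

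\begin{theorem}\label{th_whittle}
Let $\gamma=1$ and $d\ge(1+\epsilon)\log_4n$. W.h.p.\ the random arm is indexable and, for all $N$ and all $\alpha\in[0,1]$ with $\alpha N$ an integer, the optimality gap of the Whittle index policy is at most $C(\log n)^{3/2}/\sqrt N$. Here $C$ depends only on $\epsilon$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{th_whittle}:}
\begin{proof}
By Lemma \ref{lem_spectral} and Proposition \ref{prop_log}, it suffices to show that every arm satisfying \eqref{gap} and \eqref{smallgain} has gap at most $6M^{3/2}/((1-\kappa)\sqrt N)$.

Number the states in order of priority, so that $\nu_1\ge\cdots\ge\nu_n$. For $\tau\in[0,n]$, let $\pi^\tau_j=\min\{1,(\tau-j+1)^+\}$. This policy is optimal at $\lambda=\nu_{\max(1,\lceil\tau\rceil)}$. Its unique stationary distribution is $\mu^\tau=u(I-B_{\pi^\tau})^{-1}$, so $\mu^\tau\pi^\tau$ moves continuously from $0$ to $1$. Choose $\tau$ with $\mu^\tau\pi^\tau=\alpha$, and write $\pi,\mu,\lambda,V,A$ for the corresponding objects. All indices lie in $[-3M,3M]$, and all slopes of $A$ are at most $2$ in absolute value. Hence $\|A\|_\infty\le12M$.

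Let the row vectors $X_t$ and $Y_t$ give, for each state, the fraction of copies that are in it at time $t$ and the fraction that are in it and active. Put $Z_t(j)=Y_t(j)-X_t(j)\pi_j$. By \eqref{bellman}, under any policy the expected reward per arm at time $t$ equals
\begin{align*}
uV+\alpha\lambda+\E[(X_t-X_{t+1})V]-\E\big[Y_tA^-+(X_t-Y_t)A^+\big].
\end{align*}
The third term telescopes over $t$, and the expression in the last bracket equals $\sum_j|Z_t(j)||A_j|$. So no policy earns more than $uV+\alpha\lambda$ in the long run, and the gap is at most the largest value, over initial states, of
\begin{align}
12M\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\|Z_t\|_1
\label{loss}
\end{align}
under the index policy.

Under that policy, $Y_t(j)=X_t(j)\pi_j^{\tau_t}$ for some $\tau_t$. The vectors $\pi^\tau$ increase with $\tau$, so all entries of $Z_t$ have the same sign. It follows that
\begin{align*}
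\|Z_t\|_1=|Z_t\one|=|(X_t-\mu)\pi| .
\end{align*}
Moreover, $X_{t+1}=X_tP_\pi+Z_tD+\xi_{t+1}$, where the $\xi_t$ are martingale differences. For a fixed vector $f$ they satisfy $\E(\xi_tf)^2\le{\rm sp}(f)^2/(4N)$, where ${\rm sp}(f)=\max f-\min f$. Iterating gives
\begin{align}
(X_t-\mu)\pi=(X_0-\mu)P_\pi^t\pi+\sum_{q=1}^tZ_{t-q}DP_\pi^{q-1}\pi+\sum_{q=1}^t\xi_{t-q+1}P_\pi^{q-1}\pi .
\label{unroll}
\end{align}
The vectors $P_\pi^q\pi$ and $B_\pi^q(\pi-\frac12\one)$ differ by a constant, so ${\rm sp}(P_\pi^q\pi)\le\min(1,\|B_\pi^q\|_\infty)$. By Lemma \ref{lem_basic}(i), the absolute values of the first term in \eqref{unroll} sum over $t$ to at most $M$, and the last term has second moment at most $M/(4N)$. Take absolute values in \eqref{unroll}, sum over $t<T$, and bound the total coefficient of each $|Z_t(j)|$ by \eqref{smallgain}. We obtain
\begin{align*}
\sum_{t<T}\E\|Z_t\|_1\le M+\kappa\sum_{t<T}\E\|Z_t\|_1+\frac T2\sqrt{\frac MN}.
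\end{align*}
Substituting into \eqref{loss} completes the proof.
\end{proof}

\begin{remark}
With $\xi=0$, the same argument gives $\sum_t\|Z_t\|_1\le M/(1-\kappa)$ for the mean-field dynamics. The recursion for $X_t$ and Lemma \ref{lem_basic}(i) then give $X_t\to\mu$ from every initial distribution. Thus the global attractor property also holds above the threshold, for all budgets at once.
\end{remark}

\section{Conclusion\label{sec_conc}}
We determined the branching factor at which a large random arm becomes indexable, including the leading constant, for every discount factor and for average reward. Just below $\log_4n$ the average-reward Whittle index typically does not exist. Just above it, the index exists and its policy is asymptotically optimal for every budget.

Two questions remain. First, for $\gamma=1$ and $d<(\log n)^{2/3}$ we expect the arm to be non-indexable, but we have not proved it. At bounded degree, states of large in-degree make a bound like \eqref{gap} false. Second, our thresholds are for equally weighted, uniformly placed successors. The banded and Dirichlet ensembles used in earlier simulations may have different thresholds, although the criterion \eqref{smallgain} can be examined for them as well.

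\appendix
\section{Proofs\label{app}}
\noindent\textbf{Proof of Lemma \ref{lem_spectral}:}
\begin{proof}
An in-degree $X$ has law ${\rm Bin}(2nd,1/n)$, so $\E e^X\le e^{4d}$. Hence the maximum in-degree has mean at most $4d+\log n$, and exceeds $4d+2\log n$ with probability at most $1/n$.

For \eqref{gap} we use the following result \citep[Theorem 3.1]{bandeira2016}. If an $n\times n$ matrix $\Gamma$ has independent centered Gaussian entries with variances $v_{ij}$, then
\begin{align*}
\E\|\Gamma\|\le C\Big(\max_i\Big(\sum_jv_{ij}\Big)^{1/2}+\max_j\Big(\sum_iv_{ij}\Big)^{1/2}+\max_{i,j}(v_{ij}\log n)^{1/2}\Big).
\end{align*}
The matrix $dB^a$ is a centered sum of $nd$ independent matrices, each with a single entry equal to $1$. By Gaussian symmetrization, $\E\|dB^a\|\le\sqrt{2\pi}\,\E\|\Gamma\|$, where conditionally on the successors $\Gamma$ is as above with $v_{ij}=dP^a_{ij}$. The row sums of $v$ equal $d$, and its column sums are at most the in-degrees.

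If $d\ge(\log n)^2$, use $\max v_{ij}\le d$. Otherwise $\Prob(\max v_{ij}\ge4)\le d^4/n^2$, so $\E\max v_{ij}\le4$. Since $\log n\le d^{3/2}$, both cases give $\E\|B^a\|\le Cd^{-1/4}$. By Markov's inequality, w.h.p.\ both $\|B^0\|$ and $\|B^1\|$ are at most $\rho/2$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem_basic}:}
\begin{proof}
(i) We have $\|B_\pi^t\|_\infty\le2$, which settles the case $\gamma<1$. Under \eqref{gap}, also $\|B_\pi^t\|_\infty\le\sqrt n\rho^t$, so the sum is at most $4+\log n/\log(1/\rho)\le\log n$.

(ii) If $\gamma<1$ and $W$ is the optimal discounted value, then $W-\gamma(uW)\one$ solves \eqref{bellman}. Under \eqref{gap}, the right side of \eqref{bellman} is a $\rho$-contraction in $\|\cdot\|$, so again a solution exists. The difference $\max(y_0,y_1)-\max(y_0',y_1')$ is a convex combination of $y_0-y_0'$ and $y_1-y_1'$. Therefore solutions $V,V'$ for net rewards $f,f'$ satisfy $V-V'=(f-f')_\pi+\gamma B_\pi(V-V')$ for some policy $\pi$. Now (i) gives the Lipschitz bound and uniqueness. The Lipschitz constant of $A_i$ is at most $1+2M\le3M$.

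(iii) A policy $\pi$ is optimal at $\lambda$ exactly when $(I-\gamma B_\pi)^{-1}(r_\pi-\lambda\pi)$ solves \eqref{bellman}. For $\pi\in\{0,1\}^n$, this means that the vector
\begin{align}
r^1-r^0+G_\pi r_\pi-\lambda w^\pi
\label{affine}
\end{align}
is nonnegative where $\pi_i=1$ and nonpositive elsewhere, and in that case it equals $A(\lambda)$. These conditions define finitely many closed intervals that cover $\mathbb R$. For a constant policy, $w^\pi=\one$ and $\|r^1-r^0+G_\pi r_\pi\|_\infty\le3M$. This proves the last claim.

(iv) Subtract $\lambda^-$ from all net rewards. This shifts $V$ by a constant and puts the larger net reward of each state in $[0,1]$. The shifted solution satisfies $|V_i|\le1+\max_a|B_i^aV|$, so $\|V\|\le\sqrt n/(1-\rho)$. Now use $\|D\|\le\sqrt2\rho$.

(v) After the same subtraction, $0\le W\le1/(1-\gamma)$. Hence $0\le W-W^R\le\gamma^R/(1-\gamma)$. Each row of $D$ is a difference of two probability vectors, so the claim follows.
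\end{proof}

For a deterministic policy $\pi$, the reward $r_i^{1-\pi_i}$ of the unused action appears in \eqref{affine} only in entry $i$, with coefficient $\pm1$. Two consequences are used below. For each fixed $\lambda$, almost surely no $A_i(\lambda)$ vanishes. If $\pi$ is optimal, then lowering that reward by $y>0$ keeps $\pi$ optimal, raises $|A_i|$ by $y$, and leaves the other advantages unchanged.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem_chernoff}:}
\begin{proof}
Let $e^\theta=(1+y)/(1-y)$. We have $1-p'+p'e^\theta\le(1-p+pe^\theta)\exp((p'-p)e^\theta)$ and
\begin{align*}
(1-p+pe^\theta)(1-p+pe^{-\theta})=1+2p(1-p)(\cosh\theta-1)\le\cosh^2(\theta/2)=\frac1{1-y^2}.
\end{align*}
Apply Markov's inequality to $e^{\theta(X-X')}$, and note that $\theta y+\log(1-y^2)=J(y)$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem_family}:}
\begin{proof}
Put $\eta=n^{-8}$. We first show that w.h.p., for every $|\lambda|\le3M$, at most one state has $|A_j(\lambda)|\le\eta$.

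Fix successors satisfying \eqref{gap}, a charge $\lambda$, and states $i\ne j$. For $\pi\in\{0,1\}^n$, let $\Omega_\pi$ be the set of reward vectors in $[n^{-2},1]^{2n}$ for which $\pi$ is the unique optimal policy and $|A_i|,|A_j|\le2\eta$. Lower the unused rewards at $i$ and $j$ by $2q\eta$ and $2q'\eta$, for integers $0\le q,q'\le n^{-2}/(2\eta)$. The resulting translates of $\Omega_\pi$ lie in $[0,1]^{2n}$. They are disjoint over all $(\pi,q,q')$, because a point determines $\pi$ through its optimal policy, and $q,q'$ through $|A_i|,|A_j|$. Each translate has probability at least $b^{-4}\Prob(\Omega_\pi)$. Thus
\begin{align*}
\sum_\pi\Prob(\Omega_\pi)\le b^4(2n^2\eta)^2 .
\end{align*}
Sum this over $i,j$ and over a grid of mesh $\eta/(3M)$ in $[-3M,3M]$. The total is $O(M^2n^6\eta)=o(1)$. W.h.p.\ all rewards are at least $n^{-2}$, and $A$ is $3M$-Lipschitz, so the claim follows.

Now fix $s$. Consider the arm in which both rows of $s$ are $u$, both net rewards at $s$ are $v$, and the other states are charged $\lambda$ as before. If it violates \eqref{gap}, let $\mathcal P_s=\emptyset$. Otherwise, take one deterministic optimal policy of this arm for each $(\lambda,v)\in(n^{-9}\mathbb Z\cap[-n,n])^2$. Overwrite its entries at $s$ and at one further state with multiples of $1/n$ in $[0,1]$, in all possible ways. The resulting set $\mathcal P_s$ has polynomial size and does not depend on the successors of $s$.

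The Bellman equation of the modified arm at $s$ is $V_s=v$. So for $v=V_s(\lambda)$, its solution is the original $V(\lambda)$. If $|\lambda|\le3M$, then $|V_s(\lambda)|\le M(1+3M)$. By Lemma \ref{lem_basic}(ii), moving $(\lambda,v)$ to the nearest grid point changes the advantages of the states other than $s$ by at most $3Mn^{-9}<\eta$. Hence the grid policy agrees with any policy optimal at $\lambda$, except at $s$ and at one further state at most.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem_generation}:}
\begin{proof}
The hypothesis forces $d\to\infty$. Fix a small constant $\eta>0$ and a constant $R$ with $\gamma^R/(1-\gamma)\le\eta$. Let $A^R$ be the advantage computed with $W^R$ in place of $V$. The entry $A_j^R$ depends only on the paths of length at most $R$ from $j$ and the rewards along them. As $M$ is constant, Lemma \ref{lem_basic} provides a fixed finite grid such that every policy $\pi$ optimal at some $|\lambda|\le3M$ satisfies, for some grid point $\lambda'$,
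\begin{align}
\underline\pi_j:=\mathbb I\{A_j^R(\lambda')>2\eta\}\le\pi_j\le\overline\pi_j:=\mathbb I\{A_j^R(\lambda')\ge-2\eta\}\qquad\text{for all }j.
\label{sandwich}
\end{align}

First consider the complete $2d$-ary tree $\mathbb T$ of depth $t+R$, with $d$ children per action and i.i.d.\ rewards. A \emph{selection} chooses an action at each node of depths $1,\ldots,t-1$. There are $\exp(O(d^{t-1}))$ selections. Together with an action $a$ at the root, a selection determines a set $L_a$ of $d^t$ nodes at depth $t$.

For a fixed grid point, the pairs $(\underline\pi_z,\overline\pi_z)$ computed in $\mathbb T$ are i.i.d.\ over the nodes $z$ of depth $t$. The two means differ by at most $4b\eta$, because $A_z^R$ has density at most $b$. Apply Lemma \ref{lem_chernoff} and take a union bound. For all grid points, all selections and both $a$,
\begin{align}
\sum_{z\in L_a}\overline\pi_z-\sum_{z\in L_{1-a}}\underline\pi_z\le yd^t,
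\label{treebound}
\end{align}
except with probability $\exp(-(J(y)-O(\eta)-o(1))d^t)$. This is $o(1/n)$ if $\eta$ is small enough.

Now fix a state $i$. Build $\mathbb T$ from its depth-$(t+R)$ neighborhood by replacing the endpoint of each collision with a fresh independent subtree. Except with probability $n^{-2+o(1)}$, there is at most one collision. The tree of all paths from $i$ in the arm has the same shape as $\mathbb T$, and it carries the same rewards except below that one edge. So $A^R_z$ is the same in both trees at every node $z$ of depth $t$, unless $z$ lies below that edge or is its ancestor. Each $L_a$ contains at most $d^{t-1}$ such nodes.

Finally, $D_iP_\pi^{t-1}\pi$ is a convex combination, over selections in the tree of paths, of $d^{-t}(\sum_{L_1}\pi_z-\sum_{L_0}\pi_z)$. By \eqref{sandwich} and \eqref{treebound}, its absolute value is at most $y+2/d$. A union bound over $i$ finishes the proof.
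\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem_symmetry}:}
\begin{proof}
Exchange the two actions, with their rows and rewards, on a fixed set of states. This preserves the law of the arm, the event \eqref{gap}, and equation \eqref{bellman} at $\lambda=0$. It leaves the unlabeled arm unchanged and flips $\sigma$ on that set, which proves the first claim.

For the second, fix $\pi\in\{0,1\}^n$, the successors, and the rewards used by $\pi$. By \eqref{affine}, the event $\pi^*=\pi$ says that each unused reward is less than its own bound $m_j$. This is a product event, and the bounds are functions of $(P^*,P',r^*)$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem_fragile}:}
\begin{proof}
Let $F=\{j:m_j\le\sqrt{\lambda_0}\}$. Call a state $i$ \emph{eligible} if
\begin{itemize}
\item[(a)] its depth-$R$ neighborhood is a tree;
\item[(b)] $m_i\le1$;
\item[(c)] $\sum_{j\in F}|H_{ij}|\le(\log n)^{-6}$.
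\end{itemize}
Eligibility is determined by $(P^*,P',r^*)$. We claim that w.h.p.\ at least $cn$ states are eligible.

Since $(2d)^R=n^{o(1)}$, w.h.p.\ only $o(n)$ states fail (a).

We have $m_i=r_i^*+\gamma(P_i^*-P_i')V(0)$. So (b) holds if $r_i^0,r_i^1\le1/2$ and $|D_iV(0)|\le1/2$. For $\gamma=1$, this is true of at least $cn$ states w.h.p., by the law of large numbers and Lemma \ref{lem_basic}(iv). For $\gamma<1$, choose a constant $R_0$ with $\gamma^{R_0}/(1-\gamma)\le1/4$. By Lemma \ref{lem_basic}(v), it suffices that $r_i^0,r_i^1\le1/2$ and $|D_iW^{R_0}(0)|\le1/4$. Given that the depth-$R_0$ neighborhood is a tree, $P_i^0W^{R_0}(0)$ and $P_i^1W^{R_0}(0)$ are i.i.d.\ in $[0,1/(1-\gamma)]$ and independent of the rewards at $i$. They lie within $1/4$ of each other with probability at least $1/\lceil4/(1-\gamma)\rceil$. So the sufficient condition has probability bounded below. Two given neighborhoods are disjoint trees w.h.p., so the conditions at two states have covariance $o(1)$. Chebyshev's inequality again gives at least $cn$ states.

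For (c), note that $j\in F$ implies $r'_j\le\sqrt{\lambda_0}$. Hence $|F|\le n^{1-\epsilon/10}$ w.h.p. If $\gamma=1$, let $T=\lceil\log n\rceil$ and note that $\|P_\pi\|\le1+\rho$ for all $\pi$. If $\gamma<1$, let $T=R$ and note that the in-degree bound gives $\|P_\pi\|\le\log n$ for all $\pi$. In both cases $\max_\pi\|P_\pi\|^T=n^{o(1)}$, and the terms of $H$ with $t>T$ have total $\|\cdot\|_\infty$ norm at most $(\log n)^{-8}$. Therefore
\begin{align*}
\frac1n\sum_i\sum_{j\in F}|H_{ij}|\le\sum_{t=1}^Tu(P'+P^*)(P^*)^{t-1}\one_F+(\log n)^{-8}\le n^{o(1)}\sqrt{|F|/n}+(\log n)^{-8}.
\end{align*}
By Markov's inequality, only $o(n)$ states fail (c). This proves the claim.

Condition on $(P^*,P',r^*)$ with at least $cn$ eligible states. By Lemma \ref{lem_symmetry}, the gaps $\Delta_j=m_j-r_j'$ are independent. Call an eligible state $i$ a \emph{candidate} if $\Delta_i\le\delta\lambda_0/2$. By (b), this has probability at least $\delta\lambda_0/(2b)$. So the number of candidates has mean $\Lambda\ge n^{1-\epsilon/4-o(1)}$, and is w.h.p.\ at least $\Lambda/2$.

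For $j\notin F$ we have $\Prob(\Delta_j\le3M\lambda_0)\le3b^2M\sqrt{\lambda_0}$. Since $\|H\|_\infty\le2M$, the sum
\begin{align*}
\sum_{j\notin F,\ j\ne i}|H_{ij}|\,\mathbb I\{\Delta_j\le3M\lambda_0\}
\end{align*}
has mean at most $6b^2M^2\sqrt{\lambda_0}$. It is independent of $\Delta_i$, and it exceeds $(\log n)^{-6}$ with probability $o(1)$, uniformly in $i$. The expected number of candidates for which it does so is therefore $o(\Lambda)$. By (c), w.h.p.\ at least $\Lambda/4$ candidates satisfy \eqref{fragile}.

Finally, the in-degree bound implies that each depth-$R$ neighborhood meets at most $(C\log n)^{2R}=n^{o(1)}$ others. Choosing greedily among these candidates gives $\mathcal I$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2020)]{agarwal2020}
Agarwal, A., Kakade, S., and Yang, L.~F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. In \emph{Conference on Learning Theory}.

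\bibitem[Akbarzadeh and Mahajan(2022)]{akbarzadeh2022}
Akbarzadeh, N. and Mahajan, A. (2022). Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. \emph{Advances in Applied Probability}, 54(4).

\bibitem[Archibald et~al.(1995)]{archibald1995}
Archibald, T.~W., McKinnon, K.~I.~M., and Thomas, L.~C. (1995). On the generation of Markov decision processes. \emph{Journal of the Operational Research Society}, 46(3).

\bibitem[Avrachenkov and Borkar(2022)]{avrachenkov2022}
Avrachenkov, K.~E. and Borkar, V.~S. (2022). Whittle index based Q-learning for restless bandits with average reward. \emph{Automatica}, 139.

\bibitem[Bandeira and van Handel(2016)]{bandeira2016}
Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability}, 44(4).

\bibitem[Beier and V\"ocking(2006)]{beier2006}
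Beier, R. and V\"ocking, B. (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4).

\bibitem[Chafa\"{\i}(2010)]{chafai2010}
Chafa\"{\i}, D. (2010). The Dirichlet Markov ensemble. \emph{Journal of Multivariate Analysis}, 101(3).

\bibitem[Gast et~al.(2020)]{gast2020}
Gast, N., Gaujal, B., and Yan, C. (2020). Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064.

\bibitem[Gast et~al.(2022)]{gast2022}
Gast, N., Gaujal, B., and Khun, K. (2022). Testing indexability and computing Whittle and Gittins index in subcubic time. arXiv:2203.05207.

\bibitem[Hong et~al.(2024)]{hong2024}
Hong, Y., Xie, Q., Chen, Y., and Wang, W. (2024). Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.

\bibitem[Li et~al.(2020)]{li2020}
Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. In \emph{Advances in Neural Information Processing Systems}.

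\bibitem[Nakhleh et~al.(2021)]{nakhleh2021}
Nakhleh, K., Ganji, S., Hsieh, P.-C., Hou, I.-H., and Shakkottai, S. (2021). NeurWIN: Neural Whittle index network for restless bandits via deep RL. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Ni\~no-Mora(2001)]{nino2001}
Ni\~no-Mora, J. (2001). Restless bandits, partial conservation laws and indexability. \emph{Advances in Applied Probability}, 33(1).

\bibitem[Ni\~no-Mora(2007)]{nino2007}
Ni\~no-Mora, J. (2007). Dynamic priority allocation via restless bandit marginal productivity indices. \emph{TOP}, 15(2).

\bibitem[Papadimitriou and Tsitsiklis(1999)]{papadimitriou1999}
Papadimitriou, C.~H. and Tsitsiklis, J.~N. (1999). The complexity of optimal queuing network control. \emph{Mathematics of Operations Research}, 24(2).

\bibitem[Verloop(2016)]{verloop2016}
Verloop, I.~M. (2016). Asymptotically optimal priority policies for indexable and nonindexable restless bandits. \emph{Annals of Applied Probability}, 26(4).

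\bibitem[Weber and Weiss(1990)]{weber1990}
Weber, R.~R. and Weiss, G. (1990). On an index policy for restless bandits. \emph{Journal of Applied Probability}, 27(3).

\bibitem[Whittle(1988)]{whittle1988}
Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 25A.

\bibitem[Zames(1966)]{zames1966}
Zames, G. (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. \emph{IEEE Transactions on Automatic Control}, 11(2).

\bibitem[Zhang et~al.(2024)]{zhang2024}
Zhang, Y., Zhou, W., and Zhou, Y. (2024). On reward transferability in adversarial inverse reinforcement learning: Insights from random matrix theory. arXiv:2410.07643.

\end{thebibliography}
\end{document}
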